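# A Complete Calculus for Conditional Independence in Positive Testing Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Testing Bayesian Network (TBN) uses the given evidence to select the distribution from which it answers a query. It is known that d-separation implies independence in TBNs. We determine how much more of the classical theory of independence carries over. We consider TBNs with positive parameters under hard evidence, with no restriction on their DAGs, auxiliary nodes or numbers of states. We give four rules that characterize exactly which sets of independences such a TBN can have under a given node order. Among the five graphoid axioms, only contraction is valid, and exponentially many independences are needed to imply the d-separations of a chain. Yet every graphoid is exactly the independence relation of some TBN, a statement that was conjectured, and then refuted, for probability distributions. Finally, we prove that implication among TBN independences is PSPACE-complete, whether or not the node order is given.

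## 1. Introduction

Testing Bayesian Networks (TBNs) extend Bayesian networks (BNs) by allowing evidence to select the conditional probability tables (CPTs) used for inference. This makes their queries universal approximators (Choi & Darwiche, 2018; Choi et al., 2018) and lets them recover from certain modeling errors (Huang & Darwiche, 2021). It also changes the meaning of independence, because two queries with different evidence may be answered by different distributions. Shen et al. (2019) defined independence for TBNs and proved that d-separation implies it.

For BNs, d-separation is one consequence of a larger theory. Probabilistic independence obeys the semi-graphoid axioms, and the graphoid axioms when the distribution is positive (Dawid, 1979; Pearl, 1988). These axioms derive all d-separations of a DAG from one independence per node (Verma & Pearl, 1988). Pearl and Paz conjectured that they characterize probabilistic independence; see (Pearl, 1988). Studený (1989; 1992) refuted the conjecture and showed that no finite set of such axioms suffices. For discrete distributions that may have zeros, implication among independences is in fact undecidable (Li, 2023; Kühne & Yashfe, 2022). Graphoid properties have also been studied for asymmetric notions of irrelevance (Galles & Pearl, 1997; Cozman & Walley, 2005). For TBNs, we know of no inference rules beyond the d-separation theorem.

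We ask how far that theorem can be extended toward the larger theory. We assume positive parameters and hard evidence, and we allow any DAG, any auxiliary nodes and any finite numbers of states. Our main result is a calculus whose closed sets are exactly the independence patterns of TBNs with a given node order. We then compare TBN independence with graphoids. Four of the five axioms fail, and the d-separations of a chain with $n$ nodes cannot be implied by fewer than $2^{n-2}-1$ independences. However, every graphoid is realized exactly by a TBN, so no independence rule beyond the graphoid axioms survives either. Lastly, we show that implication is decidable and PSPACE-complete.

Section 2 gives the background, and Section 3 identifies the families of answers that a TBN can produce. Section 4 presents the calculus. Section 5 treats graphoids, Section 6 treats complexity and Section 7 concludes. All proofs are in Appendix A.

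## 2. Testing Bayesian Networks

Upper case letters denote variables and lower case letters their states. Bold letters denote sets and their instantiations, and $\mathbf{XY}$ denotes a union. Each variable has finitely many states, and at least two.

### 2.1. Syntax and Semantics

A TBN is a DAG whose nodes are *regular* or *testing.* A regular node has an ordinary CPT. A testing node $X$ has a threshold $T_{X|\mathbf u}$ and two distributions $\theta^+_{X|\mathbf u}$, $\theta^-_{X|\mathbf u}$ for each state $\mathbf u$ of its parents.

Given evidence $\mathbf e$, the nodes are visited in a topological order. At a testing node $X$, the CPTs already selected are used to compute the posterior of $\mathbf u$ given the evidence on the ancestors of $X$. The node selects $\theta^+_{X|\mathbf u}$ if this posterior is at least $T_{X|\mathbf u}$, and $\theta^-_{X|\mathbf u}$ otherwise. The result is a BN with distribution $P^{\mathbf e}$, and the TBN answers queries by
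$$Q(\mathbf x\|\mathbf e)=P^{\mathbf e}(\mathbf x|\mathbf e).$$

Shen et al. (2019) also consider sigmoid selection and some non-ancestral evidence. Our soundness proofs require only a *selection order:* a topological order in which the CPT of each node depends only on the evidence on earlier nodes. Our constructions use only thresholds and ancestral evidence. All results therefore hold whether or not the more general schemes are admitted.

We adopt two conventions throughout.

- Evidence is hard and all selected parameters are positive, so every query is defined.
- Queries and evidence concern a finite set of nodes $\mathbf N$. The TBN may have auxiliary nodes outside $\mathbf N$.

A TBN is *consistent* with a total order $\prec$ on $\mathbf N$ if one of its selection orders induces $\prec$. We write $R\succ\mathbf S$ when $R$ comes after every variable in $\mathbf S$.

### 2.2. Independence

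The following definition is due to Shen et al. (2019).

**Definition 1** *For disjoint sets $\mathbf X,\mathbf Z,\mathbf Y$, the independence $I(\mathbf X,\mathbf Z,\mathbf Y)$ holds in a TBN iff $Q(\mathbf x\|\mathbf z)=Q(\mathbf x\|\mathbf{zy})$ for all $\mathbf x,\mathbf y,\mathbf z$.*

This notion is not symmetric. Take a binary TBN $Y\to X$ in which $Y$ is uniform and $X$ is testing, with both thresholds equal to 1. Let $X$ be uniform under $\theta^+$, and let it copy $Y$ with probability $0.9$ under $\theta^-$. The probability of $x$ is $1/2$ whether or not $Y$ is observed, so $I(X,\emptyset,Y)$ holds. But observing $x$ moves the probability of $y$ from $1/2$ to $0.9$, so $I(Y,\emptyset,X)$ fails.

**Definition 2** *A set of independences $\Sigma$ implies an independence $\tau$ iff $\tau$ holds in every TBN that satisfies $\Sigma$. It implies $\tau$ under $\prec$ iff this is true of the TBNs consistent with $\prec$.*

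## 3. Query Systems

We first describe the answers of a TBN without reference to thresholds or CPTs.

**Definition 3** *A query system for order $\prec$ has a positive conditional distribution $f(\mathbf X|\mathbf Z)$ for all disjoint $\mathbf X,\mathbf Z\subseteq\mathbf N$, with $f(\emptyset|\mathbf Z)=1$, such that:*

- *(M) Summing $f(\mathbf X|\mathbf Z)$ over $Y\in\mathbf X$ gives $f(\mathbf X\setminus Y|\mathbf Z)$.*
- *(C) If $R\succ\mathbf{XZ}$, then $f(\mathbf XR|\mathbf Z)=f(R|\mathbf Z)\,f(\mathbf X|\mathbf ZR)$.*

The conditionals of a single distribution satisfy the chain rule (C) for every $R$. A TBN is only guaranteed to satisfy it for the last variable, and the next proposition shows that it has no other constraint.

**Proposition 1** *A family $f$ is a query system for $\prec$ iff some TBN consistent with $\prec$ has $Q(\mathbf x\|\mathbf z)=f(\mathbf x|\mathbf z)$ for all queries over $\mathbf N$.*

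Condition (C) is a form of the arrow-of-time conditions for sequential measurements in physics. The factorization in our proof follows the one given for those conditions by Clemente & Kofler (2016). What we add here is an exact implementation by threshold tests with positive parameters.

## 4. A Calculus for Independence

We write $[\mathbf X|\mathbf Z]$ for the query with nonempty *query set* $\mathbf X$ and *evidence set* $\mathbf Z$. Its value is $f(\mathbf X|\mathbf Z)$, viewed as a function on the instantiations of $\mathbf N$.

The calculus has two kinds of *facts.* The equation $[\mathbf X|\mathbf Z]=[\mathbf X|\mathbf W]$ says that two such functions are equal. For $Y\notin\mathbf X$, the fact "$[\mathbf X|\mathbf Z]$ *ignores* $Y$" says that the function does not depend on the state of $Y$. The *trivial* facts are that a query equals itself and that $[\mathbf X|\mathbf Z]$ ignores each $Y\notin\mathbf{XZ}$.

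The independence $I(\mathbf X,\mathbf Z,\mathbf Y)$ is the equation $[\mathbf X|\mathbf Z]=[\mathbf X|\mathbf{ZY}]$. Ignoring is weaker than independence, as a query may ignore the state of $Y$ and still react to $Y$ being observed.

**Definition 4** *A set of facts is closed for $\prec$ iff it contains the trivial facts and obeys the following rules.*

- *(R1) Equality. Equations are symmetric and transitive, and equal queries ignore the same variables.*
- *(R2) Projection. A fact remains true when its query set is replaced by a nonempty subset.*
- *(R3) Chain. Let $R\succ\mathbf{XZW}$ and $Y\notin\mathbf XR$. Then $[\mathbf XR|\mathbf Z]=[\mathbf XR|\mathbf W]$ iff both $[R|\mathbf Z]=[R|\mathbf W]$ and $[\mathbf X|\mathbf ZR]=[\mathbf X|\mathbf WR]$. Moreover, $[\mathbf XR|\mathbf Z]$ ignores $Y$ iff both $[R|\mathbf Z]$ and $[\mathbf X|\mathbf ZR]$ do.*
- *(R4) Averaging. If $R\succ\mathbf{XZ}$ and $[\mathbf X|\mathbf ZR]$ ignores $R$, then $[\mathbf X|\mathbf ZR]=[\mathbf X|\mathbf Z]$.*

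Our main result is that these rules miss nothing.

**Theorem 1** *A set of facts over $\mathbf N$ is closed for $\prec$ iff it is exactly the set of facts that hold in some positive TBN consistent with $\prec$, possibly with auxiliary nodes.*

The proof adds one variable $R$ at a time. The difficulty is that (M) and (C) force every earlier answer to be a mixture,
$$f(\mathbf x|\mathbf z)=\sum_r f(r|\mathbf z)\,f(\mathbf x|\mathbf zr),$$
and the facts may force many of these mixtures to share their weights or their components. We assign separate orthogonal directions on the states of $R$ to each pairing of weights with components, so the mixtures do not interfere. We preserve positivity by keeping the earlier answers much closer to uniform than the later ones.

**Corollary 1** *$\Sigma$ implies $\tau$ under $\prec$ iff (R1)–(R4) derive $\tau$ from $\Sigma$. Moreover, $\Sigma$ implies $\tau$ iff such a derivation exists for every order.*

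Different orders may need different derivations. For example, the six independences
$$I(A,\emptyset,Y),\quad I(B,\emptyset,Y),\quad I(A,B,Y),\quad I(B,A,Y),\quad I(AB,Y,O),\quad I(AB,O,Y)$$
imply $I(AB,\emptyset,Y)$. If $A$ or $B$ is last among $A,B,Y$, this follows by (R3). If $Y$ is last, the final two premises show that $[AB|Y]$ ignores $Y$, and (R4) applies.

## 5. TBNs and Graphoids

A *graphoid* is a set of independences that contains each $I(\mathbf X,\mathbf Z,\emptyset)$ and is closed under the five axioms below. A *semi-graphoid* need only satisfy the first four.

| Axiom | Statement | Valid in TBNs |
|---|---|---|
| Symmetry | $I(\mathbf X,\mathbf Z,\mathbf Y)\Rightarrow I(\mathbf Y,\mathbf Z,\mathbf X)$ | no |
| Decomposition | $I(\mathbf X,\mathbf Z,\mathbf{YW})\Rightarrow I(\mathbf X,\mathbf Z,\mathbf Y)$ | no |
| Weak union | $I(\mathbf X,\mathbf Z,\mathbf{YW})\Rightarrow I(\mathbf X,\mathbf{ZY},\mathbf W)$ | no |
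| Contraction | $I(\mathbf X,\mathbf Z,\mathbf Y),\ I(\mathbf X,\mathbf{ZY},\mathbf W)\Rightarrow I(\mathbf X,\mathbf Z,\mathbf{YW})$ | yes |
| Intersection | $I(\mathbf X,\mathbf{ZW},\mathbf Y),\ I(\mathbf X,\mathbf{ZY},\mathbf W)\Rightarrow I(\mathbf X,\mathbf Z,\mathbf{YW})$ | no |

### 5.1. Conclusions with One Query Variable

Contraction is an instance of transitivity. The four failures follow from a criterion that settles every conclusion about a single variable $X$. Let $\Gamma_X(\Sigma)$ be the undirected graph with an edge between the sets $\mathbf Z$ and $\mathbf{ZY}$ for each $I(\mathbf X,\mathbf Z,\mathbf Y)\in\Sigma$ with $X\in\mathbf X$.

**Proposition 2** *For nonempty $\mathbf Y$, $\Sigma$ implies $I(X,\mathbf Z,\mathbf Y)$ iff $\mathbf Z$ and $\mathbf{ZY}$ are connected in $\Gamma_X(\Sigma)$. The same holds under any order in which $X$ is last.*

In a BN, the Markovian assumption implies all d-separations. TBNs satisfy both (Shen et al., 2019), but the implication between them is lost, and no short list of independences restores it.

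**Corollary 2** *Any set of independences that implies all d-separations of the chain $X_1\to\cdots\to X_n$ has at least $2^{n-2}-1$ members. This holds even under the order $X_1\prec\cdots\prec X_n$.*

Proposition 2 also explains why our calculus cannot be replaced by a finite list of axioms in the graphoid style. The proof uses a cycle of statements, as does the one by Studený (1992) for distributions.

**Corollary 3** *For every $k$, some valid implication cannot be derived using valid implications among independences that have at most $k$ premises.*

### 5.2. Realizing Graphoids

One might hope to recover the probabilistic theory by restricting attention to TBNs whose independences do form a graphoid. The next theorem shows that such a restriction yields the graphoid axioms and nothing else.

**Theorem 2** *For every graphoid over $\mathbf N$ and every order $\prec$, some positive TBN consistent with $\prec$, possibly with auxiliary nodes, satisfies exactly the independences of the graphoid.*

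Hence, every implication that is valid for TBNs follows from the graphoid axioms. Moreover, TBNs realize the graphoids that no distribution can realize (Studený, 1989).

Theorem 2 does not extend to semi-graphoids. Consider the semi-graphoid of three copies of one fair coin. For every naming of its variables, it contains $I(X,Y,W)$ and $I(X,W,Y)$ but not $I(X,\emptyset,Y)$. If we name the last variable $Y$, then (R1) and (R4) derive the missing statement.

## 6. The Complexity of Implication

Corollary 1 makes implication decidable, as there are finitely many facts and orders. We next give its exact complexity.

**Theorem 3** *For positive TBNs, deciding whether $\Sigma$ implies $\tau$ is PSPACE-complete. So is deciding whether $\Sigma$ implies $\tau$ under a given order. Both problems are already hard when $\tau$ has the form $I(A_1A_2,\emptyset,Y)$.*

When no order is given, a second query variable therefore takes the problem from graph connectivity to PSPACE-completeness.

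For the upper bound, we show that derivations need only polynomially many evidence sets, and that query sets need only change in their last variable. For the lower bound, a query set records a partial truth assignment, and (R3) eliminates one quantifier at a time. Additional premises make the conclusion derivable whenever the variables are out of their intended order.

## 7. Conclusion

We characterized the independences of positive TBNs under hard evidence, when auxiliary nodes and numbers of states are unrestricted. Although d-separation remains sound, its classical derivation from a few local independences is not available in TBNs. In its place, TBNs have a complete calculus with a PSPACE-complete implication problem, and they realize every graphoid.

Our completeness results take at most a node order as given. When a full DAG is given, the calculus is sound but need not be complete. For example, if the variables in $\mathbf N$ are leaves below one unobserved root, ancestral selection never sees any evidence and the classical theory applies. We have not treated zero parameters or bounded numbers of states.

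## A. Proofs

**Proposition 1** The answers of a TBN satisfy (M), since both sides use the same selected BN. Suppose $R\succ\mathbf{XZ}$. Evidence $\mathbf z$ and evidence $\mathbf zr$ select the same CPTs for $R$ and all earlier nodes. These nodes include all their ancestors, so $P^{\mathbf z}$ and $P^{\mathbf zr}$ agree on them. This gives (C).

Conversely, let $f$ be a query system on $X_1\prec\cdots\prec X_n$, and let $\mathbf N_k=\{X_1,\dots,X_k\}$. For $\mathbf S\subseteq\mathbf N_{k-1}$, define
$$\theta_k^{\mathbf S}=f(\mathbf N_k\setminus\mathbf S|\mathbf S)\,/\,f(\mathbf N_{k-1}\setminus\mathbf S|\mathbf S).$$
By (M), this is a positive CPT for $X_k$ with parents $\mathbf N_{k-1}$.

Fix an evidence set $\mathbf Z$ and put $\mathbf Z_k=\mathbf Z\cap\mathbf N_k$. We claim that $\prod_{j\le k}\theta_j^{\mathbf Z_{j-1}}$ equals $f(\mathbf N_k\setminus\mathbf Z_k|\mathbf Z_k)$, up to a factor that depends only on the evidence. By induction, it equals $f(\mathbf N_k\setminus\mathbf Z_{k-1}|\mathbf Z_{k-1})$ up to such a factor. This proves the claim if $X_k\notin\mathbf Z$. Otherwise, apply (C) with $R=X_k$. Hence, the BN with CPTs $\theta_k^{\mathbf Z_{k-1}}$ answers each query with evidence set $\mathbf Z$ as $f$ does.

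We now make a TBN act as this BN. For each $j<k$, add a binary testing node $D_{jk}$ with the single parent $X_j$ and all thresholds equal to 1. For every parent state, $D_{jk}=1$ has probability $1-\varepsilon$ under $\theta^+$ and $\varepsilon$ under $\theta^-$. If $X_j$ is unobserved, its posteriors are below 1 by positivity, so $\theta^-$ is selected. If $X_j$ is observed, then $\theta^+$ is selected for the observed state, which is the only state that matters.

Let $M_k(\mathbf S,\mathbf d)$ be the resulting probability that $D_{1k},\dots,D_{k-1,k}$ take state $\mathbf d$ when $\mathbf Z_{k-1}=\mathbf S$. This square stochastic matrix tends to the identity as $\varepsilon\to0$. Make $X_k$ a regular node whose parents are $\mathbf N_{k-1}$ and these $k-1$ testing nodes. Given $\mathbf d$, let its CPT be $\sum_{\mathbf S}M_k^{-1}(\mathbf d,\mathbf S)\,\theta_k^{\mathbf S}$. This CPT is normalized because the rows of $M_k^{-1}$ sum to 1, and it is positive for small $\varepsilon$. On instantiations compatible with the evidence, summing out the testing nodes leaves exactly $\prod_k\theta_k^{\mathbf Z_{k-1}}$. □

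**Theorem 1** By Proposition 1, we may work with query systems.

The facts of a query system are closed. Rule (R1) is immediate and (R2) follows from (M). For (R3), condition (C) expresses $f(\mathbf XR|\mathbf Z)$ as a product of the other two functions, and these are recovered from it by summation and division. For (R4), sum (C) over $R$.

Now let $\mathcal C$ be closed. Its equations partition the queries into *classes.* For $t=[\mathbf X|\mathbf Z]$, let $D(t)$ be the variables outside $\mathbf X$ that $t$ does not ignore according to $\mathcal C$. Then $D(t)\subseteq\mathbf Z$, and $D$ is constant on each class.

Let $F(\mathbf X|\mathbf Z)$ be $f(\mathbf X|\mathbf Z)$ times the number of instantiations of $\mathbf X$, and let $E_Y$ denote the uniform average over the states of $Y$. In terms of $F$, condition (C) is unchanged and (M) uses $E_Y$ in place of summation. Call a function *$\mathbf A$-centered* if $E_Y$ maps it to zero for every $Y\in\mathbf A$. The function
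$$\hat F(\mathbf A|\mathbf Z)=\prod_{Y\in\mathbf A}(1-E_Y)\,F(\mathbf A|\mathbf Z)$$
is $\mathbf A$-centered. Expanding $\prod_{Y\in\mathbf X}(E_Y+(1-E_Y))$ and using (M) gives the usual analysis-of-variance decomposition,
$$F(\mathbf X|\mathbf Z)=1+\sum_{\emptyset\ne\mathbf A\subseteq\mathbf X}\hat F(\mathbf A|\mathbf Z).\tag{1}$$

We prove the following by induction on $k$. *One can fix the states of the first $k$ variables so that, for every $\delta\in(0,1)$, some query system on these variables has $|F-1|\le\delta$ everywhere and satisfies exactly the facts of $\mathcal C$ about its queries.*

The case $k=0$ is empty. For the step, let $R$ be the $k$th variable and call the earlier ones *old.* The sets $\mathbf A,\mathbf X,\mathbf Z,\mathbf W$ below contain only old variables.

*The states of $R$.* Call $[\mathbf A|\mathbf ZR]$ *live* if $R\in D([\mathbf A|\mathbf ZR])$. Let $\alpha$ range over the classes that contain a query $[R|\mathbf Z]$, and put $\mathbf D_\alpha=D(\alpha)$. Let $\beta$ range over the classes that contain a live query. Write $\mathbf A_\beta$ for the query set of $\beta$, and put $\mathbf D_\beta=D(\beta)\setminus R$. Say that $\mathbf Z$ *matches* $\alpha$ with $\beta$ if $[R|\mathbf Z]\in\alpha$ and $[\mathbf A_\beta|\mathbf ZR]\in\beta$.

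Take one index for each $\alpha$, one for each $\beta$, and one for each triple $(\alpha,\beta,\mathbf u)$ in which $\alpha,\beta$ are matched and $\mathbf u$ instantiates $\mathbf D_\alpha$. Give $R$ one more state than there are indices. We can then choose functions $\sigma_\alpha,\sigma_\beta,\sigma_{\alpha\beta\mathbf u}$ of $R$ that have mean zero and are orthonormal under $E_R$. Also fix a nonzero, mean-zero function $\chi_Y$ of each old variable $Y$, and put $\chi_{\mathbf S}=\prod_{Y\in\mathbf S}\chi_Y$. This function is nonzero and depends on every variable in $\mathbf S$. None of these choices involves $\delta$.

*The required mixtures.* Let $\eta>0$ be small, and take an old system with $|F-1|\le\eta^2$. If $\mathbf Z$ matches $\alpha$ with $\beta$, put $h_{\alpha\beta}=\hat F(\mathbf A_\beta|\mathbf Z)$, which is $O(\eta^2)$. It has two properties.

First, it does not depend on the choice of $\mathbf Z$. If $\mathbf W$ is another match, then (R3) and (R2) place $[\mathbf A_\beta|\mathbf Z]=[\mathbf A_\beta|\mathbf W]$ in $\mathcal C$, and the old system satisfies this fact.

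Second, it is a function of $\mathbf A_\beta\mathbf D_\alpha\mathbf D_\beta$ only. Any other old variable is ignored by both $[R|\mathbf Z]$ and $[\mathbf A_\beta|\mathbf ZR]$. By (R3) and (R2), it is then ignored by $[\mathbf A_\beta|\mathbf Z]$.

Let $h_{\alpha\beta\mathbf u}$ be $h_{\alpha\beta}$ with $\mathbf D_\alpha$ fixed to $\mathbf u$. Since $\mathbf D_\alpha\subseteq\mathbf Z$ is disjoint from $\mathbf A_\beta$, this is an $\mathbf A_\beta$-centered function of $\mathbf A_\beta\mathbf D_\beta$. Let $1_{\mathbf u}$ be the indicator of $\mathbf D_\alpha=\mathbf u$. With sums over matched pairs, define
$$m_\alpha=\eta\,\sigma_\alpha\chi_{\mathbf D_\alpha}+\eta\sum_{\beta,\mathbf u}\sigma_{\alpha\beta\mathbf u}1_{\mathbf u},\qquad g_\beta=\eta\,\sigma_\beta\chi_{\mathbf A_\beta\mathbf D_\beta}+\frac1\eta\sum_{\alpha,\mathbf u}\sigma_{\alpha\beta\mathbf u}h_{\alpha\beta\mathbf u}.$$
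Both are $O(\eta)$. The first is a function of $\mathbf D_\alpha R$, and the second is an $\mathbf A_\beta$-centered function of $\mathbf A_\beta\mathbf D_\beta R$. We have $E_Rm_\alpha=E_Rg_\beta=0$. For matched pairs, orthonormality gives
$$E_R[m_\alpha g_\beta]=\sum_{\mathbf u}1_{\mathbf u}h_{\alpha\beta\mathbf u}=h_{\alpha\beta}.\tag{2}$$

*The new system.* Let $G(\mathbf A|\mathbf ZR)$ be $g_\beta$ if $[\mathbf A|\mathbf ZR]$ is live with class $\beta$, and let it be $\hat F(\mathbf A|\mathbf Z)$ otherwise. With $\alpha$ the class of $[R|\mathbf Z]$, define
$$F(R|\mathbf Z)=1+m_\alpha,\qquad F(\mathbf X|\mathbf ZR)=1+\sum_{\emptyset\ne\mathbf A\subseteq\mathbf X}G(\mathbf A|\mathbf ZR),$$
and $F(\mathbf XR|\mathbf Z)=F(R|\mathbf Z)F(\mathbf X|\mathbf ZR)$. All values are within $\delta$ of 1 when $\eta$ is small enough.

Condition (C) holds by definition. Condition (M) holds when an old variable is averaged out, because $G(\mathbf A|\mathbf ZR)$ is an $\mathbf A$-centered function of $\mathbf{AZ}R$. For the same reason, $\hat F(\mathbf X|\mathbf ZR)=G(\mathbf X|\mathbf ZR)$. To average out $R$, note that
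$$E_R[(1+m_\alpha)\,G(\mathbf A|\mathbf ZR)]=\hat F(\mathbf A|\mathbf Z).$$
This follows from (2) in the live case and from $E_Rm_\alpha=0$ otherwise. By (1), we get $E_RF(\mathbf XR|\mathbf Z)=F(\mathbf X|\mathbf Z)$. So we have a query system.

*Its facts are exactly those of $\mathcal C$.* There are four cases.

1. Consider old queries together with queries $[\mathbf X|\mathbf ZR]$ that are not live. For the latter, (R4) places $[\mathbf X|\mathbf ZR]=[\mathbf X|\mathbf Z]$ in $\mathcal C$. By (R2), no $[\mathbf A|\mathbf ZR]$ with $\mathbf A\subseteq\mathbf X$ is live, so $F(\mathbf X|\mathbf ZR)=F(\mathbf X|\mathbf Z)$ by (1). All facts among these queries now reduce, by (R1), to the induction hypothesis.

2. Let $t=[\mathbf X|\mathbf ZR]$ be live with class $\beta$. The coefficient of $\sigma_\beta$ in $\hat F(t)$ is $\eta\chi_{\mathbf X\mathbf D_\beta}$. That coefficient is zero for each query outside $\beta$ with query set $\mathbf X$. So $F(t)$ depends on every variable in $D(t)$ and differs from the values of those queries.

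   Conversely, suppose $\mathcal C$ contains $t=[\mathbf X|\mathbf WR]$, and take a nonempty $\mathbf A\subseteq\mathbf X$. By (R2), the queries $[\mathbf A|\mathbf ZR]$ and $[\mathbf A|\mathbf WR]$ share a class. Their functions $G$ then agree, by definition if they are live and by Case 1 otherwise. So the equation holds. Likewise, if $\mathcal C$ says that $t$ ignores $Y$, it says so of each $[\mathbf A|\mathbf ZR]$, and no term of $F(t)$ depends on $Y$.

3. Consider the queries $[R|\mathbf Z]$. The coefficient of $\sigma_\alpha$ is $\eta\chi_{\mathbf D_\alpha}$ in $m_\alpha$ and zero in every other $m_{\alpha'}$. So distinct classes have distinct values, and the old variables on which $m_\alpha$ depends are exactly $\mathbf D_\alpha$.

4. Facts about $[\mathbf XR|\mathbf Z]$ with nonempty $\mathbf X$ are determined from the previous cases by (R3), both in $\mathcal C$ and in the system. □

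**Corollary 1** Apply Theorem 1 to the set of facts derivable from $\Sigma$, which is the smallest closed set containing $\Sigma$. The second claim follows since every TBN is consistent with some order. □

**Proposition 2** A path gives the conclusion by (R2) and transitivity, neither of which uses the order.

Suppose there is no path, and take an order with $X$ last. Make all variables binary. Let $c(\mathbf S)=1/3$ if $\mathbf S$ is $\mathbf Z$ or is connected to it, and let $c(\mathbf S)=2/3$ otherwise. Under evidence set $\mathbf S$, let the unobserved variables be independent, with $x$ having probability $c(\mathbf S)$ and all other variables uniform.

Condition (M) is clear. In (C), either $R=X$ and the identity holds by definition, or $X$ does not occur and all terms are uniform. Each premise holds, because $c$ is constant along edges and queries that omit $X$ are uniform. The conclusion fails as $c(\mathbf Z)\ne c(\mathbf{ZY})$. □

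**Corollary 2** The d-separations include $I(X_n,X_{n-1},\mathbf Y)$ for all $\mathbf Y\subseteq\{X_1,\dots,X_{n-2}\}$. By Proposition 2, the graph $\Gamma_{X_n}(\Sigma)$ must connect $2^{n-2}$ distinct sets. Each member of $\Sigma$ contributes at most one edge. □

**Corollary 3** Take $m\ge3$ with $2m-1>k$. Consider the cycle of evidence sets
$$Y_1,\ Y_1Y_2,\ Y_2,\ Y_2Y_3,\ \dots,\ Y_m,\ Y_mY_1.$$
Each of its $2m$ edges is an independence with query set $\{X\}$. Let $\Sigma$ contain all edges but one. It implies the remaining edge.

Suppose a proper subset $\Sigma'$ of $\Sigma$ implies $I(\mathbf X,\mathbf Z,\mathbf Y)$, with $\mathbf X,\mathbf Y$ nonempty. Applying (R2) and Proposition 2 to each variable in $\mathbf X$ shows that $\mathbf X=\{X\}$ and that $\Sigma'$ connects $\mathbf Z$ to $\mathbf{ZY}$. Nested sets on the cycle are adjacent, and $\Sigma'$ omits at least two edges. So $\Sigma'$ contains the edge between $\mathbf Z$ and $\mathbf{ZY}$. Hence, valid implications with at most $k$ premises add only trivial statements to $\Sigma$. □

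**Theorem 2** In this proof, $I$ refers to the graphoid. Let $B(\mathbf X|\mathbf Z)$ be the set of $Y\in\mathbf Z$ for which $I(\mathbf X,\mathbf Z\setminus Y,Y)$ fails. This is the Markov boundary of $\mathbf X$ within $\mathbf Z$ (Pearl, 1988). For $\mathbf S\subseteq\mathbf Z$, we have
$$I(\mathbf X,\mathbf S,\mathbf Z\setminus\mathbf S)\iff B(\mathbf X|\mathbf Z)\subseteq\mathbf S\iff B(\mathbf X|\mathbf S)=B(\mathbf X|\mathbf Z).\tag{3}$$
The first equivalence follows from weak union and repeated intersection. Given these two conditions, decomposition yields $B(\mathbf X|\mathbf S)\subseteq B(\mathbf X|\mathbf Z)$ and contraction yields the reverse inclusion. The third condition clearly implies the second.

Let $\mathcal C$ contain $[\mathbf X|\mathbf Z]=[\mathbf X|\mathbf W]$ iff $B(\mathbf X|\mathbf Z)=B(\mathbf X|\mathbf W)$. Let it say that $[\mathbf X|\mathbf Z]$ ignores $Y$ iff $Y\notin B(\mathbf X|\mathbf Z)$. By (3), the independences in $\mathcal C$ are those of the graphoid. By Theorem 1, it remains to show that $\mathcal C$ is closed. We use symmetry freely.

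Rule (R1) is clear and (R4) follows from (3). For ignoring, (R2) is decomposition. For an equation with common boundary $\mathbf S$, decomposition gives $I(\mathbf A,\mathbf S,\mathbf Z\setminus\mathbf S)$ for each $\mathbf A\subseteq\mathbf X$. So $B(\mathbf A|\mathbf Z)=B(\mathbf A|\mathbf S)$ by (3), and the same holds for $\mathbf W$.

For (R3), the first four axioms give
$$I(\mathbf XR,\mathbf S,\mathbf Y)\iff I(R,\mathbf S,\mathbf Y)\ \text{ and }\ I(\mathbf X,\mathbf SR,\mathbf Y).\tag{4}$$
Hence $B(\mathbf XR|\mathbf Z)=B(R|\mathbf Z)\cup(B(\mathbf X|\mathbf ZR)\setminus R)$. This proves (R3) for ignoring, and from right to left for equations. Finally, suppose $B(\mathbf XR|\mathbf Z)=B(\mathbf XR|\mathbf W)=\mathbf S$. Then (3) and (4) give $B(R|\mathbf Z)=B(R|\mathbf S)$ and $B(\mathbf X|\mathbf ZR)=B(\mathbf X|\mathbf SR)$, and the same holds for $\mathbf W$. □

**Theorem 3 (upper bound)** Fix an order. Let $\mathcal Z$ contain all initial segments of the evidence sets in $\Sigma$ and $\tau$, viewed as equations. Call $[\mathbf X|\mathbf Z]$ *relevant* if $\mathbf Z\in\mathcal Z$, or if $\mathbf Z=\mathbf Z'R$ with $\mathbf Z'\in\mathcal Z$ and $R\succ\mathbf{XZ}'$. Each query set has polynomially many relevant queries, and shrinking a query set preserves relevance.

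Call a derivation *local* if it starts from trivial facts and projections of premises, mentions only relevant queries, and uses (R2) only to delete the last variable of a query set. We claim that the locally derivable facts, together with all trivial facts, form a closed set.

For (R2), we show by induction that every projection of a locally derivable fact is locally derivable. This is clear for starting facts and for steps by (R2). A step by (R1) or (R4) can be repeated on a smaller query set. Now take a step by (R3) and a nonempty $\mathbf A\subseteq\mathbf X$. If the step goes from $\mathbf XR$ to $\mathbf X$, repeat it from $\mathbf AR$ to $\mathbf A$. If it ends at $\{R\}$, there is nothing to project. If it ends at $\mathbf XR$, repeat it to reach $\mathbf AR$, and then delete $R$ to reach $\mathbf A$. The projection on $\{R\}$ is one of its premises.

A step by (R1) from our set either repeats a premise or mentions only relevant queries. For (R3) and (R4), let $R\succ\mathbf{XZ}$. Each of $[\mathbf XR|\mathbf Z]$, $[R|\mathbf Z]$ and $[\mathbf X|\mathbf ZR]$ is relevant iff $\mathbf Z\in\mathcal Z$, in which case $[\mathbf X|\mathbf Z]$ is relevant too. So a step with a nontrivial premise mentions only relevant queries, while a step with only trivial premises has a trivial conclusion. This proves the claim.

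Thus, implication fails iff some set of facts about relevant queries contains the starting facts, is closed under local steps and omits $\tau$. Each local step involves one query set, or only the query sets $\mathbf X$, $\mathbf XR$ and $\{R\}$ for some $R\succ\mathbf X$.

An alternating machine can test this in polynomial time. It guesses the order, if none is given, and the facts for all singleton query sets. It then chooses an increasing sequence of variables universally, one at a time. After each choice beyond the first, it guesses the facts for the set chosen so far. It checks all conditions that involve only the query sets it has seen. Each query set is reached by exactly one sequence, so accepting strategies correspond to the required sets of facts. Alternating polynomial time equals PSPACE (Chandra et al., 1981), which is closed under complement. □

**Theorem 3 (lower bound)** We reduce from the truth of a quantified Boolean formula with variables $V_1,\dots,V_m$, quantified in that order, and a CNF matrix. This problem is PSPACE-complete (Stockmeyer & Meyer, 1973). If the formula is true, our implication will hold under every order. If it is false, the implication will fail under one explicit order. This proves both hardness claims.

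*The construction.* The *main* variables $\mathbf M$ are listed as $A_1,A_2,V_1,\bar V_1,\dots,V_m,\bar V_m$. All but the first two are called *literals.* Put $\mathbf A=\{A_1,A_2\}$, and let $\mathbf M_R$ be the main variables listed before $R$.

For $\mathbf X\subseteq\mathbf M$, let $\Phi_m(\mathbf X)$ say that each clause has a literal whose complement is outside $\mathbf X$. Let $\Phi_{i-1}(\mathbf X)$ be the disjunction of $\Phi_i(\mathbf XV_i)$ and $\Phi_i(\mathbf X\bar V_i)$ if $V_i$ is existential, and their conjunction if it is universal. Each $\Phi_i$ stays true when $\mathbf X$ shrinks, and $\Phi_0(\mathbf A)$ holds iff the formula is true.

We build a graph with disjoint layers $0,\dots,m$, whose vertices we call *worlds.* Layer $i$ has two distinguished worlds $p_i,q_i$.

- Layer $m$ is a path from $p_m$ to $q_m$ with one edge per clause.
- Layer $i-1$ has two edges $e(V_i)$ and $e(\bar V_i)$. They join $p_{i-1}$ to $q_{i-1}$ in parallel if $V_i$ is existential, and in series if it is universal.

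If $R$ is a literal of $V_i$ and $e(R)=(p',q')$, the pairs $(p_i,p')$ and $(q_i,q')$ are the *bridges* of $R$.

The remaining variables are the *labels* $Y$, $O$, and $L_w$ for each world $w$. Inside a query, $w$ abbreviates the evidence set $\{O,L_w\}$. The conclusion is $[\mathbf A|\emptyset]=[\mathbf A|Y]$, and the premises are as follows.

- (P1) $[\mathbf M\setminus\bar\ell\,|\,w]=[\mathbf M\setminus\bar\ell\,|\,w']$ for each clause edge $(w,w')$ and each literal $\ell$ of that clause.
- (P2) For each literal $R$: $[R|w]=[R|w']$ for $e(R)=(w,w')$, and $[\mathbf M_R|wR]=[\mathbf M_R|w'R]$ for each bridge $(w,w')$ of $R$.
- (P3) $[\mathbf A|\emptyset]=[\mathbf A|p_0]$ and $[\mathbf A|Y]=[\mathbf A|q_0]$.
- (P4) $[\mathbf A|L]=[\mathbf A|Y]$ for each label $L$.
- (P5) For each literal $R$: $[\mathbf A|R]=[\mathbf A|\emptyset]$ and $[\mathbf A|YR]=[\mathbf A|Y]$. Also, for each $U\in\mathbf M_R$: $[U|R]=[U|YR]$ and $[\mathbf A\setminus U|UR]=[\mathbf A\setminus U|YUR]$.

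To obtain $\Sigma$, replace each equation $[\mathbf X|\mathbf Z]=[\mathbf X|\mathbf W]$ by the independences $I(\mathbf X,\mathbf Z,\mathbf W\setminus\mathbf Z)$ and $I(\mathbf X,\mathbf W,\mathbf Z\setminus\mathbf W)$, which together imply it. The construction takes polynomial time.

*A true formula.* Fix any order. There are three cases.

Suppose some label $L$ satisfies $L\succ\mathbf A$. By (P4), $[\mathbf A|L]$ equals both $[\mathbf A|Y]$ and $[\mathbf A|O]$, so it ignores $L$. Rule (R4) gives $[\mathbf A|L]=[\mathbf A|\emptyset]$, and the conclusion follows.

Suppose there is no such label, but some literal $R$ is not last in $\mathbf M_RR$. Let $U$ be last in that set. Then $U$ also follows $Y$. By (P5) and (R3), we have $[\mathbf AU|R]=[\mathbf AU|YR]$. Projecting on $\mathbf A$ and using (P5) gives the conclusion.

Otherwise, the literals come after $\mathbf A$ and all labels, and they appear as listed. Let $\mathbf X$ consist of $\mathbf A$ and one literal for each of $V_1,\dots,V_i$. We show, by downward induction on $i$, that $\Phi_i(\mathbf X)$ implies $[\mathbf X|p_i]=[\mathbf X|q_i]$. For $i=m$, project (P1) along the path.

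For the step, take such a set $\mathbf X$ for $i-1$. Let $R$ be a literal of $V_i$ for which $\Phi_i(\mathbf XR)$ holds, and let $e(R)=(p',q')$. The induction hypothesis and (R3) give $[\mathbf X|p_iR]=[\mathbf X|q_iR]$. The bridges in (P2) turn this into $[\mathbf X|p'R]=[\mathbf X|q'R]$. Since $[R|p']=[R|q']$, rules (R3) and (R2) give $[\mathbf X|p']=[\mathbf X|q']$. When $\Phi_{i-1}(\mathbf X)$ holds, such edges connect $p_{i-1}$ to $q_{i-1}$. This completes the induction. The case $i=0$ and (P3) give the conclusion.

*A false formula.* Put the labels first, followed by the main variables as listed. We exhibit a closed set that contains $\Sigma$ and omits the conclusion.

Let $\Lambda$ relate the worlds that share a layer. For nonempty $\mathbf X\subseteq\mathbf M$, define an equivalence relation $E(\mathbf X)\subseteq\Lambda$ as follows. If $\mathbf A\not\subseteq\mathbf X$, it is $\Lambda$. Otherwise, it is generated by two kinds of edges:

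- the edge of each clause that has a literal whose complement is outside $\mathbf X$;
- the edge $e(R)$ of each literal $R$ of $V_i$ for which $\Phi_i(\mathbf XR)$ holds, for every $i$.

For $\mathbf X\supseteq\mathbf A$, we then have $(p_i,q_i)\in E(\mathbf X)$ iff $\Phi_i(\mathbf X)$. For $R\succ\mathbf X$, let $E(\mathbf X|R)$ be generated by $E(\mathbf XR)$ and the bridges of $R$, where $A_2$ has no bridges. Both relations can only grow when $\mathbf X$ shrinks. We claim that
$$E(\mathbf XR)=E(R)\cap E(\mathbf X|R).\tag{5}$$
Since $E(R)=\Lambda$, this is clear unless $\mathbf A\subseteq\mathbf XR$ and $R$ is a literal, say of $V_i$. In that case, $E(\mathbf XR)$ relates the ends of $e(R)$ iff $\Phi_i(\mathbf XR)$ holds. For an existential variable, this uses the fact that $\Phi_i(\mathbf XR\bar R)$ implies $\Phi_i(\mathbf XR)$. So the ends of $e(R)$ are related iff $p_i$ and $q_i$ are. The two bridges therefore join either the same pair of classes or two disjoint pairs of classes. They merge no two classes of one layer, which proves (5).

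Next, add two worlds $\bot,\top$ outside the layers, and map each set of labels to a world. The empty set maps to $\bot$. A set that contains $O$ and some $L_w$ maps to the world of its first such $L_w$. Every other set maps to $\top$. A query $[\mathbf X|\mathbf Z]$ with $\mathbf X\subseteq\mathbf M$ then has a *type* $(\mathbf X,w,\mathbf Z\cap\mathbf M)$, where $w$ is the world of the labels in $\mathbf Z$. Let $\sim$ be the equivalence relation on types generated by the following.

- (a) $(\mathbf X,w,\emptyset)\sim(\mathbf X,w',\emptyset)$ for $(w,w')\in E(\mathbf X)$. Also, $(\mathbf X,w,R)\sim(\mathbf X,w',R)$ for $R\succ\mathbf X$ and $(w,w')\in E(\mathbf X|R)$.
- (b) $(\mathbf X,\bot,R)\sim(\mathbf X,\bot,\emptyset)\sim(\mathbf X,p_0,\emptyset)$ for $\mathbf X\subseteq\mathbf A$ and each literal $R$. Also, $(A_1,\bot,A_2)\sim(A_1,p_0,A_2)$. The same holds with $\top,q_0$ in place of $\bot,p_0$.
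- (c) For each literal $R$ and $U\in\mathbf M_R$: $(\mathbf X,\bot,UR)\sim(\mathbf X,\top,UR)$ for $\mathbf X\subseteq\mathbf A\setminus U$. Also, $(U,\bot,R)\sim(U,\top,R)$ if $U$ is a literal.

Item (b) attaches each of its new types to a single class from (a), and (c) creates separate classes of size two. So no two classes from (a) are merged.

Let $\mathcal C$ contain the trivial facts and all equations between queries of equivalent types. Let it say that each query with a type ignores all labels. Let it also say that the queries of types $(\mathbf X,\bot,R)$ and $(\mathbf X,\top,R)$, for $\mathbf X\subseteq\mathbf A$ and a literal $R$, ignore $R$.

Equivalent queries ignore the same variables, so (R1) holds. All the generators and ignoring facts persist when $\mathbf X$ shrinks, so (R2) holds. The only instances of (R4) arise from the ignoring facts just added for literals, and (b) satisfies them.

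Consider (R3). If $\mathbf XR$ contains a label, then so does $\mathbf X$, and each side of the rule holds only when its facts are trivial. So let $\mathbf XR\subseteq\mathbf M$. All three queries ignore every label. A main variable in $\mathbf Z$ is ignored by neither $[\mathbf XR|\mathbf Z]$ nor $[R|\mathbf Z]$. This proves the rule for ignoring.

For equations, both sides hold if $\mathbf Z$ and $\mathbf W$ give identical types, so assume that they do not. If $R=A_2$, then $\mathbf X=\{A_1\}$ and $\mathbf Z,\mathbf W$ contain only labels. By (b), the worlds $\bot,\top$ act as $p_0,q_0$, and the rule is (5). If $R$ is a literal and $\mathbf Z,\mathbf W$ are label sets that map into the layers, the rule is again (5). In every other case, $\mathcal C$ contains neither $[\mathbf XR|\mathbf Z]=[\mathbf XR|\mathbf W]$ nor $[R|\mathbf Z]=[R|\mathbf W]$. So $\mathcal C$ is closed.

The set $\mathcal C$ contains (P1) and (P2) by (a), and (P3) by (b). It contains (P4) because every single label maps to $\top$. It contains (P5) by (b) and (c), where $[U|R]=[U|YR]$ for $U\in\mathbf A$ also uses $E(U)=\Lambda$. In each premise, the union of the two evidence sets gives the same type as one of them, so $\Sigma\subseteq\mathcal C$.

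Finally, $\mathcal C$ contains $[\mathbf A|\emptyset]=[\mathbf A|Y]$ iff $(p_0,q_0)\in E(\mathbf A)$. This is equivalent to $\Phi_0(\mathbf A)$, which is false. By Theorem 1, the implication fails under this order. □
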